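# A short proof of consensus tracking for linear MASs with an unknown leader, input delay and disturbances via a corrected predictive extended state observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus tracking is considered for identical linear agents with a known constant input delay and matched disturbances from a known exosystem. The graph is directed and rooted at a leader with bounded input. Jiang, Peng, Rahmani, Hu and Wen proposed an adaptive predictive extended state observer (ESO) for this problem. Their two theorems are false as printed, but a small correction of the observer makes their error equation exact. For the corrected observer, one linear differential inequality, valid for arbitrary nonnegative coupling gains, gives asymptotic tracking when the leader has no input and exponential convergence to a residual set otherwise. Their numerical radii are recovered when the lower bound of the adaptive gains is large enough. Three examples show that the printed observer, radii and residual set each need amendment.

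## 1. Introduction

A consensus protocol for a multi-agent system (MAS) is fully distributed if its design uses no global information about the graph. On directed graphs this is usually achieved by combining an adaptive gain $c_i$ with a state-dependent gain $\rho_i$. Li, Wen, Duan and Ren [2] multiplied the two and used an integral Lyapunov function. Lv, Li, Duan and Feng [3] added them, which led to the now standard argument. Up to constant weights, its Lyapunov function is
$$\sum_i g_i\big[(2c_i+\rho_i)\rho_i+(c_i-\beta)^2\big],$$
which is quartic in the error. This argument was extended to observers and to leaders with bounded input in [4]. More recently, dead-zone adaptive laws without $\rho_i$ were analysed in [5, 6]. Those proofs use monotonicity of the gains and treat bounded and unbounded gains separately.

Input delay is commonly removed by Artstein's reduction [7]. Jiang et al. [1] combined this reduction, an ESO and the quartic function. Their main result, Theorem 3.2 of [1], concerns a leader with bounded input, and their Theorem 3.1 concerns a leader without input.

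These statements cannot be proved literally. The derivation in [1] replaces a delayed innovation by its current value, and the true closed loop can diverge. We keep the hypotheses, predictor, control input, adaptive law and linear matrix inequalities (LMIs) of [1], and make three amendments.

1. One local term is added to the observer, and a factor $e^{S\tau}$ is removed from the definition of its gain. The error equation analysed in [1] then holds exactly. The printed observer fails in Example 1.
2. Explicit ultimate bounds are proved for every gain floor $\beta_1$, but the particular radii of [1] are proved only for large $\beta_1$. They fail without such a condition, even for the corrected observer (Example 2).
3. The formula for the residual set is corrected. The printed one fails in Example 3.

The main contribution is a simpler proof. Each error is split into its measured part and a part that the coupling does not affect. The LMI makes the second part stable, and the coupling decreases a weighted sum of absolute values of the first, whatever the gains are. This gives one linear inequality for both theorems. The quartic function, the three-case analysis of the saturation, the composite Lyapunov function and LaSalle's principle are no longer needed.

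The ingredients are classical. The splitting comes from high-gain adaptive control of minimum-phase systems [8, 9], and minimum-phase agents on directed graphs were treated in [10]. Weighted $\ell^1$ norms are a standard tool for positive systems [11]. We have not seen them combined for this protocol.

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

The leader is node $0$ and the followers are $1,\dots,N$. Set $a_{ij}=1$ if $i$ receives information from $j\ne i$, and $a_{ij}=0$ otherwise. The follower block $\mathcal L_1=[l_{ij}]$ of the Laplacian has $l_{ii}=\sum_{j=0}^N a_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$. Unmarked sums over $i$ or $j$ run over the followers. A vector without its index denotes the stacked vector, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 2.1.** *If every follower is reachable from the leader, then $\mathcal L_1$ is invertible and there are $g_i>0$ with $\sum_i g_il_{ij}=1$ for all $j$.*

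*Proof.* Suppose $\mathcal L_1y\ge0$ entrywise, and put $y_0=0$. A negative minimum of $y$ at a node is shared by all its in-neighbours, and hence by the leader, which is impossible. So $y\ge0$. It follows that $\mathcal L_1$ is invertible with nonnegative inverse. Take the $g_i$ to be the column sums of that inverse. ∎

We write $y\preceq r$ if $\|y(t)\|\le r+C_0e^{-at}$ for $t\geq0$, where $r$ and $a>0$ do not depend on the initial data and $C_0$ is bounded on bounded sets of initial data. Thus $y$ converges exponentially to the ball of radius $r$ and is uniformly ultimately bounded. If $\dot y=Hy+\phi$ with $H$ Hurwitz, variation of constants gives
$$\phi\to0\ \Rightarrow\ y\to0,\qquad\quad \phi\preceq r\ \Rightarrow\ y\preceq r\int_0^\infty\|e^{Hs}\|\,ds. \tag{1}$$
Differential inequalities below concern locally absolutely continuous functions and hold almost everywhere.

### 2.2. Model formulation

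The agents obey
$$\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau)+Ew_i(t),\qquad \dot w_i=Sw_i,\qquad i=0,\dots,N, \tag{2}$$
with $x_i\in\mathbb R^n$. The exosystem also defines $w_i$ for negative times.

**Assumption 2.2.** The delay $\tau>0$ is constant and known, $(A,B)$ is controllable, $(S,E)$ is observable, and $E=BF$ for some $F$.

**Assumption 2.3.** The graph has a directed spanning tree rooted at the leader.

**Assumption 2.4.** The leader's input is measurable and $\|u_0(t)\|\le\epsilon$.

As in [1], put
$$A_T=\begin{bmatrix}A&E_\tau\\0&S\end{bmatrix},\qquad E_\tau=e^{A\tau}E,\qquad T=\begin{bmatrix}I&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix}.$$
Let $P>0$, $\mu>0$ and the observer gain $\bar K$ satisfy
$$PA_T+A_T^\top P+\mu P-2T^\top T<0,\qquad \bar K=\begin{bmatrix}K\\K'\end{bmatrix}=-P^{-1}T^\top. \tag{3}$$
A solution of the strict LMI with $\mu=0$ also solves it for small $\mu>0$. Hence (3) covers the LMIs for $P$ in both theorems of [1].

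The next lemma is the core of the proof.

**Lemma 2.5.** *Let Assumption 2.3 and (3) hold, and put $\lambda=\mu/4$. There are a norm $U$ and a constant $\beta$, depending only on the agent model, $P$, $\mu$ and the graph, with the following property. If*
$$\dot{\hat e}_i=A_T\hat e_i+\bar K\sum_j l_{ij}d_j\varrho_j+\bar Bb_i,\qquad \varrho_i=T\hat e_i, \tag{4}$$
*with arbitrary gains $d_i(t)\ge0$ and inputs $b_i(t)$, then $U=U(\hat e(t))$ satisfies*
$$\dot U\le-\lambda U+\sum_i(\beta-d_i)\|\varrho_i\|+\beta\sum_i\|b_i\|. \tag{5}$$

*Proof.* The matrix $K=-TP^{-1}T^\top$ is symmetric and negative definite. Put
$$J=K'K^{-1},\qquad S_0=S-JE_\tau,\qquad m_i=\begin{bmatrix}-J&I\end{bmatrix}\hat e_i.$$
In the coordinates $(\varrho_i,m_i)$, equation (4) reads
$$\begin{aligned}
\dot\varrho_i&=K\sum_jl_{ij}d_j\varrho_j+\phi_i,\qquad \phi_i=(A+E_\tau J)\varrho_i+E_\tau m_i+Bb_i,\\
\dot m_i&=S_0m_i+(S_0J-JA)\varrho_i-JBb_i .
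\end{aligned}$$
Write $R=\sum_i(\|\varrho_i\|+\|b_i\|)$. Let $k$ be a sufficiently large constant, determined by the fixed matrices and the $g_i$.

The second block row of $P\bar K=-T^\top$ gives $P_{21}=-P_{22}J$. The lower right block of the LMI is therefore $P_{22}S_0+S_0^\top P_{22}+\mu P_{22}<0$. Hence $M=\sum_i(m_i^\top P_{22}m_i)^{1/2}$ satisfies
$$\dot M\le-2\lambda M+kR.$$

Let $y_{i\ell}$ be the coordinates of $\varrho_i$ in an orthonormal eigenbasis of $K$, with eigenvalues $-\kappa_\ell<0$. Since $l_{ij}\le0$ for $j\ne i$,
$$\frac{d}{dt}|y_{i\ell}|\le-\kappa_\ell\sum_jl_{ij}d_j|y_{j\ell}|+\|\phi_i\|.$$
Set $Y=\sum_{i,\ell}g_i|y_{i\ell}|/\kappa_\ell$. Using $\sum_ig_il_{ij}=1$ and $\sum_\ell|y_{j\ell}|\ge\|\varrho_j\|$, we obtain
$$\dot Y\le-\sum_jd_j\|\varrho_j\|+k(M+R),\qquad Y\le kR.$$
Thus the norm $U=Y+kM/\lambda$ satisfies (5) with $\beta=k(1+\lambda+k/\lambda)$. ∎

## 3. Main results

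### 3.1. The corrected observer

Let $\tilde x_i=x_i-x_0$ and $\bar w_i=w_i-w_0$. Follower $i$ keeps an estimate $\hat w_i$ of $\bar w_i$ and an estimate $v_i$ of the predictor of [1],
$$\tilde Z_i(t)=e^{A\tau}\tilde x_i(t)+\int_{t-\tau}^te^{A(t-s)}\big[B(u_i(s)-u_0(s))+Ee^{S\tau}\hat w_i(s)\big]ds. \tag{6}$$
Define
$$\tilde v_i=v_i-\tilde Z_i,\quad \tilde w_i=\hat w_i-\bar w_i,\quad e_i=\begin{bmatrix}\tilde v_i\\\tilde w_i\end{bmatrix},\quad \hat e_i=\sum_jl_{ij}e_j,\quad \varrho_i=T\hat e_i.$$
The signal $\varrho_i$ is computed from relative states and from the observer states and stored histories of $i$ and its neighbours. It involves $u_0$ only if $a_{i0}=1$. Variation of constants in (2) gives
$$\tilde x_i(t+\tau)=\tilde Z_i(t)-\int_{t-\tau}^te^{A(t-s)}Ee^{S\tau}\tilde w_i(s)\,ds. \tag{7}$$

With $z_i(y)=y/\max\{\|y\|,\sigma_i\}$, $\sigma_i>0$, and $d_i=c_i+\rho_i$, the protocol is
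$$\begin{aligned}
u_i&=K_1v_i-Fe^{S\tau}\hat w_i-\alpha z_i(\zeta_i),\\
\dot v_i&=(A+BK_1)v_i+Kd_i\varrho_i-\alpha B\big[z_i(\zeta_i)+z_i(\tilde\zeta_i)\big]+\Delta_i,\\
\dot{\hat w}_i&=S\hat w_i+K'd_i\varrho_i,\\
\dot c_i&=\|\varrho_i\|^2-\epsilon_i(c_i-\beta_1),\qquad c_i(0)\ge\beta_1,
\end{aligned} \tag{8}$$
where $\alpha\ge\epsilon$ and $\epsilon_i,\beta_1\ge0$. The new term is
$$\Delta_i(t)=E_\tau\big[\hat w_i(t)-e^{S\tau}\hat w_i(t-\tau)\big].$$
In [1], $\Delta_i$ is absent, and the second blocks of $e_i$ and $\bar K$ are $e^{S\tau}\tilde w_i(t-\tau)$ and $e^{S\tau}K'$.

We allow $\rho_i\ge0$, $\zeta_i$ and $\tilde\zeta_i$ to be any locally Lipschitz functions of $(\hat e,\tilde Z)$. The choice made in [1] is
$$\rho_i=\hat e_i^\top P\hat e_i,\qquad \zeta_i=B^\top Q\tilde Z_i,\qquad \tilde\zeta_i=\bar B^\top P\hat e_i, \tag{9}$$
where $Q>0$ and $Q(A+BK_1)+(A+BK_1)^\top Q<0$. Initial histories are bounded and measurable.

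Differentiating (6) and using $E=BF$ gives
$$\dot{\tilde Z}_i=(A+BK_1)\tilde Z_i+BK_1\tilde v_i-E_\tau e^{S\tau}\tilde w_i(t-\tau)-B\big[\alpha z_i(\zeta_i)+u_0\big]. \tag{10}$$
Since $\bar w_i(t)=e^{S\tau}\bar w_i(t-\tau)$, we have $\Delta_i=E_\tau[\tilde w_i(t)-e^{S\tau}\tilde w_i(t-\tau)]$. The delayed terms therefore cancel when (10) is subtracted from the equation for $v_i$. So (4) holds exactly, with
$$b_i=\sum_{j=0}^Na_{ij}(f_j-f_i),\qquad f_0=u_0,\qquad f_i=\alpha z_i(\tilde\zeta_i).$$
This is the error equation (28) of [1].

Now $\|b_i\|\le2N\alpha$ and $d_i\ge c_i\ge\beta_1$. Put $h_i=(\beta-c_i)_+\|\varrho_i\|$ and $\theta=(\beta-\beta_1)_+$, where $a_+=\max\{a,0\}$. Lemma 2.5 gives
$$\dot U\le-\lambda U+\sum_ih_i+2N^2\alpha\beta, \tag{11}$$
and the adaptive law gives
$$\int_{t_1}^{t_2}h_i^2\,dt=\int_{t_1}^{t_2}(\beta-c_i)_+^2\big[\dot c_i+\epsilon_i(c_i-\beta_1)\big]dt\le\theta^3\Big(\frac13+\epsilon_i(t_2-t_1)\Big). \tag{12}$$

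The closed loop in $(\hat e,\tilde Z,c)$ is a locally Lipschitz delay equation. By (11) and (12), $\hat e$ is bounded on bounded intervals, and then so are $c$ and $\tilde Z$. Solutions therefore exist for all $t\ge0$.

### 3.2. Consensus tracking control without $u_0(t)$

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 and condition (3) hold, let $A+BK_1$ be Hurwitz, and let $u_0=0$. Under the corrected protocol (8) with $\alpha=\epsilon_i=\beta_1=0$, every $\tilde x_i$ tends to zero and every $c_i$ has a finite limit.*

*Proof.* By (12), $h_i\in L^2(0,\infty)$. Its convolution with $e^{-\lambda t}$ thus lies in $L^2$ and tends to zero. By (11), the same is true of $U$. Hence $e\to0$, and $c_i(t)=c_i(0)+\int_0^t\|\varrho_i\|^2ds$ converges. Now (10) and (1) give $\tilde Z_i\to0$, and (7) gives $\tilde x_i\to0$. ∎

### 3.3. Consensus tracking control with $u_0(t)$

Choose $\nu$ with $\max\{\|e\|,\|\hat e\|\}\le\nu U(\hat e)$, and define
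$$r=\nu\Big(\frac{2N^2\alpha\beta}{\lambda}+\frac{\theta^{3/2}}{1-e^{-\lambda}}\sum_i\sqrt{1+\epsilon_i}\Big),\qquad \chi=\int_0^\tau\|e^{As}\|\,ds,$$
$$r_Z=\Big[\big(\|BK_1\|+\|E_\tau e^{S\tau}\|\big)r+2\alpha\|B\|\Big]\int_0^\infty\|e^{(A+BK_1)s}\|\,ds.$$

**Theorem 3.2.** *Let Assumptions 2.2–2.4 and condition (3) hold, and let $A+BK_1$ be Hurwitz. Apply the corrected protocol (8) with $\alpha\ge\epsilon>0$ and $\epsilon_i,\beta_1>0$.*

*(i) For $t\ge0$,*
$$\|\tilde x_i(t+\tau)\|\le\|\tilde Z_i(t)\|+\chi\|E\|\sup_{t-\tau\le s\le t}\|e^{S\tau}\tilde w_i(s)\|, \tag{13}$$
*and*
$$e,\hat e\preceq r,\qquad \tilde Z_i\preceq r_Z,\qquad \tilde x_i\preceq r_Z+\chi\|Ee^{S\tau}\|r,\qquad c_i\preceq\beta_1+r^2/\epsilon_i.$$
*Thus the tracking errors converge exponentially to a residual set, and the gains are uniformly ultimately bounded.*

*(ii) Suppose also that the signals (9) are used, and put $\sigma=\max_i\sigma_i$. There are constants $C$ and $\beta^*$ such that, for $\beta_1\ge\beta^*$,*
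$$e,\ \hat e,\ \tilde Z,\ \tilde x\ \preceq\ C\sqrt\sigma,$$
*and the radii in (53)–(55) of [1] are valid ultimate bounds. These constants may depend on the model, the graph and the other design parameters, but not on $\beta_1$, the $\sigma_i$ or the initial data.*

*Proof.* (i) By (12) and the Cauchy–Schwarz inequality, the integral of $h_i$ over any interval of length at most one is at most $\theta^{3/2}\sqrt{1+\epsilon_i}$. Integrating (11) and summing a geometric series gives
$$U(t)\le e^{-\lambda t}U(0)+r/\nu.$$
So $e,\hat e\preceq r$. Applying (1) to (10) and to the adaptive law bounds $\tilde Z_i$ and $c_i$. Identity (7) gives (13) and the bound on $\tilde x_i$.

(ii) For $\beta_1\ge\beta$ we have $\theta=0$, so $r$ does not depend on $\beta_1$ or the $\sigma_i$. By (i), after a time that is uniform on bounded sets of initial data,
$$0\le d_i-\beta_1\le D:=1+r^2\big(\|P\|+1/\min_j\epsilon_j\big).$$
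The gains are thus within a fixed distance of a common constant, so a quadratic function with constant weights suffices.

Since $y^\top z_i(y)\ge\|y\|-\sigma_i/4$,
$$2y^\top\big(f-\alpha z_i(y)\big)\le\alpha\sigma_i/2\qquad\text{whenever }\|f\|\le\alpha. \tag{14}$$
Together with (3), (4) and (9), this yields
$$\dot\rho_i\le-\mu\rho_i+2\|\varrho_i\|^2-2\varrho_i^\top\sum_jl_{ij}d_j\varrho_j+\tfrac12\alpha l_{ii}\sigma_i.$$
Also $2\varrho_i^\top\sum_jl_{ij}\varrho_j\ge\sum_jl_{ij}\|\varrho_j\|^2$, because $2\varrho_i^\top\varrho_j\le\|\varrho_i\|^2+\|\varrho_j\|^2$. Write $d_j=\beta_1+(d_j-\beta_1)$, $G=\operatorname{diag}(g_i)$ and $W=\sum_ig_i\rho_i$. Then
$$\dot W\le-\mu W+\big(2\|G\|+2D\|G\mathcal L_1\|-\beta_1\big)\|\varrho\|^2+\frac\alpha2\sum_ig_il_{ii}\sigma_i.$$
For large $\beta_1$ the middle term is nonpositive. Hence $W\preceq\frac{\alpha}{2\mu}\sum_ig_il_{ii}\sigma_i$, and $e,\hat e\preceq C\sqrt\sigma$.

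Next, by (10) and by (14) with $f=-u_0$, the function $V_i=\tilde Z_i^\top Q\tilde Z_i$ satisfies
$$\dot V_i\le-aV_i+C'\big(\|e(t)\|^2+\|e(t-\tau)\|^2\big)+\alpha\sigma_i/2\qquad(t\ge\tau)$$
for fixed $a,C'>0$. After enlarging $C$, this bounds $\tilde Z$, and (7) bounds $\tilde x$.

Finally, each squared radius in (53)–(55) of [1] is at least a fixed positive multiple of the constant $\Xi_1$ in (37) of [1]. By its definition, $\Xi_1\ge2\alpha\beta_1\sum_ig_i\sigma_i$. These squared radii therefore exceed the bounds just proved once $\beta_1$ is large, uniformly in the $\sigma_i$. ∎

**Remark 1.** The signals (9) involve the unknown disturbances and $x_i-x_0$, which a general follower does not measure. Theorem 3.1 and Theorem 3.2(i) also allow $\rho_i=0$, $\tilde\zeta_i=0$ and $\zeta_i=B^\top Qv_i$. With this choice both the design and the implementation are fully distributed. Part (ii) is asserted only for (9), and its threshold depends on the graph.

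## 4. Examples

The examples justify the three amendments and are not used in the proofs above. In the first two,
$$A=S=0,\quad B=E=F=Q=1,\quad \tau=\mu=2,\quad K_1=-\tfrac14,\quad P=\frac1{16}\begin{bmatrix}8&-4\\-4&3\end{bmatrix}.$$
The left side of the LMI is $\operatorname{diag}(-1,-1/8)$, and $K=-6$, $K'=-8$. All the hypotheses of [1] on these matrices hold.

**Example 1 (the printed protocol diverges).** Take one follower, $u_0=w_0=0$, and either protocol of [1]. Let $w_1\equiv-w_*$, and let all other initial data except $c(0)$ be zero. Then $\varrho(0)=0$, $\tilde w=w_*$ on $[-2,0]$, and
$$\dot\varrho=\tilde w(t-2)-6d\varrho-\alpha z(\tilde\zeta),\qquad \dot{\tilde w}=-8d\varrho,\qquad d\ge\lambda_{\min}(P)\big(\varrho^2+\tilde w(t-2)^2\big).$$
Above a fixed level, $|\varrho|$ decreases whatever the value of $\tilde w(t-2)$. So $\varrho$ is bounded independently of $w_*$.

Extend $\varrho$ by zero to $[-2,0]$ and put $m=\tilde w-\frac43\varrho$. Then
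$$\dot m=-\tfrac43m(t-2)+f,$$
with $f$ bounded independently of $w_*$. In particular the solution is global.

The equation $\eta+\frac43e^{-2\eta}=0$ has a root with $\operatorname{Re}\eta>0$. Indeed, $ye^{-y\cot y}/\sin y$ runs from $\pi/2$ to $\infty$ on $(\pi/2,\pi)$, so it equals $8/3$ at some $y$. Take $2\eta=y(\mathrm i-\cot y)$. The function
$$I(t)=m(t)-\frac43\int_{t-2}^te^{\eta(t-2-s)}m(s)\,ds$$
satisfies $\dot I=\eta I+f$ and $I(0)=-4w_*/(3\eta)$. For large $w_*$ it grows exponentially, so $m$ is not $O(t)$.

Suppose $\tilde x$ were bounded. By (6) and $v=\tilde Z+\varrho$,
$$|\tilde Z(t)|\le\text{const}+\tfrac12\max_{[t-2,t]}|\tilde Z|\qquad(t\ge2),$$
so $\tilde Z$ would be bounded. By (10), $m-\frac43\tilde Z$ would then have a bounded derivative, giving $m=O(t)$. Hence $\tilde x$ is unbounded, and Theorems 3.1 and 3.2 of [1] both fail.

**Example 2 (the printed radii need a condition on $\beta_1$).** Fix any $\beta_1\ge1$. Use (8) and (9) on the path $0\to1\to\dots\to N$, with
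$$\delta=N^{-5},\qquad \sigma_i=\sigma\le1,\qquad \alpha=\epsilon=\delta\sigma,\qquad \epsilon_i=\delta\sigma^2.$$
Here $g_i=N+1-i$ and $G\mathcal L_1+\mathcal L_1^\top G\ge I$, so the constant called $\beta$ in [1] may be taken as $5N/2$. Then $\Xi_1=O(N^4\delta\sigma^2)$, and (54) of [1] asserts the ultimate bound $\|\hat e\|^2=O(\sigma^2/N)$. We show that, for large $N$ and then small $\sigma$, an admissible input gives $\limsup\|\hat e\|\ge\sigma$.

Start at rest, meaning $\hat e=0$ and $c_i=\beta_1$. Apply $u_0=\alpha\sin\omega t$ with $\omega^2=8\beta_1$. As $\sigma\to0$, $\hat e/\sigma$ converges on compact intervals to the solution $y$ of (4) with $d_i=\beta_1$, $\sigma_i=1$ and $\alpha=\delta$.

Suppose $\|y\|\le1$ for all time. As $\|P\|<1$, no saturation occurs. With $H=-\beta_1\bar KT+\delta\bar B\bar B^\top P$,
$$\dot y_1=(A_T-H)y_1+\delta\bar B\sin\omega t,\qquad \dot y_i=(A_T-H)y_i+Hy_{i-1}\quad(i\ge2).$$
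The matrix $A_T-H$ is Hurwitz by (3). So $y_N$ has steady complex amplitude $\delta(\Phi H)^{N-1}\Phi\bar B$, where $\Phi=(\mathrm i\omega I-A_T+H)^{-1}$. At $\delta=0$,
$$T\Phi H=\Big(1-\frac{4\mathrm i}{3\omega}\Big)T,\qquad T\Phi\bar B=\frac1{6\beta_1}.$$
This eigenvalue of $\Phi H$ is simple and has modulus greater than one. By continuity of the eigenvalue and its left eigenvector, the amplitude has norm at least $a\delta\gamma^N$ for small $\delta$, with fixed $a>0$ and $\gamma>1$. For large $N$ this contradicts $\|y\|\le1$. Hence, for small $\sigma$, $\|\hat e\|$ exceeds $\sigma$ at some time. The same holds for initial states near rest.

At that time set $u_0=0$. The errors and gains are bounded by Theorem 3.2(i), and $d_i\ge1$. So (3) and (4) give $\dot\rho_i\le-\mu\rho_i+C'\|\hat e_{i-1}\|$, with $\hat e_0=0$. By induction along the path, $\hat e\to0$ and $c_i\to\beta_1$. Repeating the excitation whenever the state is close enough to rest gives $\limsup\|\hat e\|\ge\sigma$.

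**Example 3 (the printed residual set).** In [1], (13) appears without the supremum and with $\|\int_{-\tau}^0e^{As}ds\|$ in place of $\chi$. Use (8) and (9) with one follower, $A=B=E=F=Q=1$, $S=0$, $u_0\equiv\epsilon$, $K_1<-1$ and any $P$ satisfying (3).

The error equations have a constant solution with $\varrho=0$, $c=\beta_1$ and $\tilde w=w_*$, where
$$e^\tau w_*=\alpha z(P_{12}w_*)-\epsilon,\qquad (1+K_1)\tilde Z=\alpha z(P_{12}w_*)+\alpha z(\tilde Z).$$
Both equations are solvable by the intermediate value theorem. The number $w_*$ is nonzero and independent of $K_1$, while $\tilde Z\to0$ as $K_1\to-\infty$. By (7), $\tilde x=\tilde Z-(e^\tau-1)w_*$ for $t\ge\tau$. For sufficiently negative $K_1$, this stays at a positive distance from the printed set $\{|\tilde x|\le|\tilde Z|+(1-e^{-\tau})|w_*|\}$.

## 5. Conclusion

Once the observer of [1] is corrected, asymptotic tracking of an unforced leader and exponential convergence to a residual set for a leader with bounded input both follow from inequality (5). That inequality holds for all nonnegative gains, so the state-dependent gain is unnecessary for these conclusions. With the signals of [1] and a sufficiently large gain floor, an ordinary quadratic estimate also recovers the printed radii.

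## References

[1] W. Jiang, Z. Peng, A. Rahmani, W. Hu, G. Wen, Distributed consensus of linear MASs with an unknown leader via a predictive extended state observer considering input delay and disturbances, arXiv:1803.08982 (2018). Theorem and equation numbers refer to this version.

[2] Z. Li, G. Wen, Z. Duan, W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, arXiv:1312.7377 (2013).

[3] Y. Lv, Z. Li, Z. Duan, G. Feng, Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances, arXiv:1511.01331 (2015).

[4] Y. Lv, Z. Li, Z. Duan, J. Chen, Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: a sequential observer design approach, arXiv:1511.01297 (2015).

[5] D. Nojavanzadeh, Z. Liu, A. Saberi, A. A. Stoorvogel, Scalable δ-level coherent state synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2308.11959 (2023).

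[6] A. A. Stoorvogel, A. Saberi, D. Nojavanzadeh, Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2602.10523 (2026).

[7] Z. Artstein, Linear systems with delayed controls: a reduction, IEEE Trans. Automat. Control 27 (1982) 869–879.

[8] C. I. Byrnes, J. C. Willems, Adaptive stabilization of multivariable linear systems, Proc. 23rd IEEE Conference on Decision and Control, 1984.

[9] A. Ilchmann, Non-Identifier-Based High-Gain Adaptive Control, Springer, 1993.

[10] Z. Li, Z. Ding, Distributed adaptive consensus and output tracking of unknown linear systems on directed graphs, Automatica 55 (2015) 12–18.

[11] A. Rantzer, Scalable control of positive systems, European J. Control 24 (2015) 72–80.
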